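# ETH-Tight Double-Exponential Bounds for Shortest Recoloring Parameterized by Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shortest recoloring problem, we are given two proper $k$-colorings of a graph and ask how many single-vertex recolorings are needed to turn one into the other, keeping the coloring proper throughout. Hatanaka, Ito and Zhou showed that this problem and its generalization to constraint satisfaction are fixed-parameter tractable in $k$ plus the vertex cover number $\mathsf{vc}$. We determine how far their algorithms can be improved under the exponential time hypothesis (ETH). For fixed $k$, consider the infimum of all $\beta$ such that the problem can be solved in time $O^*(2^{\beta^{\mathsf{vc}}})$. Under ETH, this infimum is $\sqrt[3]{4}$ for four colors and $2$ for five or more colors. For constraints of unbounded arity over a domain of fixed size $k\ge 2$, it is $k$. The upper bounds are unconditional, and those for four colors and for general constraints are new.

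## 1 Introduction

A reconfiguration problem [11] asks whether two solutions of a search problem are linked by a sequence of small changes that never leaves the set of solutions. Its *shortest variant* asks how many changes are needed. The standard example is coloring reconfiguration, in which a solution is a proper $k$-coloring and a change recolors one vertex.

Hatanaka, Ito and Zhou [9] studied these questions for constraint satisfaction problems. With respect to the vertex cover number $\mathsf{vc}$, their results leave a wide gap. They decide reachability in time $O^*(k^{O(\mathsf{vc})})$. Their algorithm for the shortest variant is triple-exponential, and their earlier algorithm for list colorings [8] is double-exponential. They also ask which of their reachability algorithms extend to the shortest variant.

In this paper, we show that under ETH the single-exponential algorithm has no such extension, even for ordinary $4$-colorings. We also find the exact base of the inner exponential. For each fixed $k\ge5$, the algorithm of [8] already attains it. For $k=4$ a faster algorithm exists, and the optimal base is $\sqrt[3]{4}\approx1.587$. Table 1 lists the results.

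## 2 Problem definition and results

### 2.1 Our problem

A constraint satisfaction instance consists of a hypergraph $G$, a domain $D$ of size $k$, and a table of allowed assignments for each hyperedge. A *solution* is a mapping $V(G)\to D$ allowed by every table. A *reconfiguration sequence* is a sequence of solutions in which consecutive members differ on exactly one vertex. Its *length* is the number of changes.

In **Shortest CSR** we are given such an instance, solutions $f_s$ and $f_t$, and an integer $\ell$. We must decide whether some reconfiguration sequence from $f_s$ to $f_t$ has length at most $\ell$. **Shortest CR** is the case of proper colorings of a graph with colors $[k]=\{1,\dots,k\}$. In **Shortest LCR**, each vertex also has a list of permitted colors from $[k]$.

Following [9], a *vertex cover* is a set $C$ such that each hyperedge has at most one vertex outside $C$, and $\mathsf{vc}$ is the least size of such a set. The notation $O^*$ hides factors polynomial in the input size. For fixed $k$, the *optimal base* of a problem is the infimum of all $\beta>1$ such that it can be solved in time $O^*(2^{\beta^{\mathsf{vc}}})$.

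### 2.2 Known and related results

Coloring reconfiguration is PSPACE-complete for every fixed $k\ge4$ [4], whereas Shortest CR is solvable in polynomial time for $k\le3$ [12]. Shortest CR is fixed-parameter tractable in $k+\ell$ [5, 12].

The closest results are two kernelizations by Hatanaka, Ito and Zhou.

- For Shortest LCR, vertices outside the cover that have the same neighborhood, list, initial color and target color can be merged into one weighted vertex [8]. At most $k^22^{k+\mathsf{vc}}$ of them remain. Exhaustive search then takes time $O^*(2^{O(2^{\mathsf{vc}})})$ for fixed $k$.
- For Shortest CSR, a similar rule leaves at most $k^22^{k^{\mathsf{vc}+1}}$ vertices outside the cover [9].

The ETH lower bound in [9] excludes time $O^*((k+n)^{o(k+n)})$ for binary constraints on $n$ vertices. It uses a growing domain.

Double-exponential lower bounds in $\mathsf{vc}$ are known for some other problems, including $\exists\forall$-SAT [14]. For Strong Metric Dimension, Foucaud et al. [6] give an $O^*(2^{2^{O(\mathsf{vc})}})$ algorithm and exclude $O^*(2^{2^{o(\mathsf{vc})}})$ under ETH. Like them, we use an antichain of subsets of the cover to address many vertices. Determining the base requires in addition that the reduction waste only $o(\mathsf{vc})$ cover vertices.

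### 2.3 Our contribution

**Table 1.** Optimal bases for fixed $k$, assuming ETH.

| Problem | Optimal base | Lower bound | Upper bound |
|---|---|---|---|
| Shortest CSR, $k\ge2$, unbounded arity | $k$ | Theorem 4 | Theorem 3 |
| Shortest CR and LCR, $k\ge5$ | $2$ | Theorem 1 | [8] |
| Shortest CR and LCR, $k=4$ | $\sqrt[3]{4}$ | Theorem 1 | Theorem 2 |

**Colorings.** The reduction in Section 3 makes the cover run through an $m$-bit counter while it sends signals to about $2^m$ classes of outside vertices. The signals use three colors. With five colors, the vertices that send the signals can store the counter in the other two. With four colors, we store the counter in $m/2$ further vertices. Section 4 shows that this loss is unavoidable, by giving a matching algorithm.

**General constraints.** Section 5 removes one exponential from the algorithm of [9] and proves the corresponding lower bound.

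Proofs of statements marked (\*) are in the appendices.

### 2.4 Preliminary

We use ETH through the following consequence of the sparsification lemma [10]: 3-SAT with $M$ clauses cannot be solved in time $2^{o(M)}$.

For sets $P$ and $A$, define
$$P*A=\begin{cases}P\cap A&\text{if }P\cap A\neq\emptyset,\\ A&\text{otherwise.}\end{cases}$$
We call the second case a *fault*. The next lemma is a form of the greedy rule for offline paging [1].

**Lemma 1.** *Let $a,b$ be values and let $A_1,\dots,A_T$ be nonempty sets. Put $P_0=\{a\}$ and $P_i=P_{i-1}*A_i$. Among all sequences $a,x_1,\dots,x_T,b$ with $x_i\in A_i$, the least number of changes equals the number of faults, plus one if $b\notin P_T$.*

*Proof.* Let $\phi_i$ count the faults up to index $i$. We claim that the cheapest prefix ending in a given $x_i\in A_i$ has $\phi_i$ changes if $x_i\in P_i$, and $\phi_i+1$ otherwise. If this holds for $i$, then appending a value $x$ gives least cost $\phi_i$ for $x\in P_i$ and $\phi_i+1$ for all other $x$. The latter statement is also true for $i=0$. Restricting $x$ to $A_{i+1}$ proves the claim for $i+1$. Taking $i=T$ and $x=b$ proves the lemma. ∎

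Fix a vertex cover $C$. A minimum one can be found in time $O^*(2^{\mathsf{vc}})$. For $v\notin C$ and $g\colon C\to D$, let $A_v(g)$ be the set of values of $v$ that, together with $g$, satisfy all constraints containing $v$.

A *trace* is a sequence $f_s|_C=g_0,g_1,\dots,g_T=f_t|_C$ such that:

- each $g_i$ satisfies the constraints inside $C$;
- consecutive members differ on exactly one vertex; and
- $A_{v,i}:=A_v(g_{i-1})\cap A_v(g_i)$ is nonempty for all $v\notin C$ and $i\in[T]$.

Restricting a reconfiguration sequence to $C$ and deleting consecutive repetitions gives a trace. A trace is *simple* if its members are distinct.

**Lemma 2.**

*(a) The least length of a reconfiguration sequence with a given trace is $T+\sum_{v\notin C}c_v$. Here $c_v$ is the quantity of Lemma 1 for the values $f_s(v),f_t(v)$ and the sets $A_{v,1},\dots,A_{v,T}$.*

*(b) The trace of a shortest reconfiguration sequence is simple.*

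*Proof.* While $C$ is assigned $g$, each $v\notin C$ can move freely within $A_v(g)$, independently of the other outside vertices. During the $i$-th change on $C$, it must hold a value of $A_{v,i}$. This proves (a).

It also shows that two solutions agreeing on $C$ can be joined by changing each differing vertex once. Any sequence between them that changes a vertex of $C$ is longer. This proves (b). ∎

## 3 Lower bound for colorings

Put $\beta_4=\sqrt[3]{4}$, and put $\beta_k=2$ for $k\ge5$.

**Theorem 1.** *Fix $k\ge4$ and $1<\beta<\beta_k$. Under ETH, Shortest CR with $k$ colors cannot be solved in time $O^*(2^{\beta^{\mathsf{vc}}})$.*

It suffices to treat Shortest LCR. To remove the lists, add a $k$-clique colored $1,\dots,k$, and join each vertex to the clique vertices whose colors are missing from its list (cf. [4]). The clique can never be recolored. Distances are therefore preserved, and $\mathsf{vc}$ grows by at most $k$.

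### 3.1 A structured source problem

We reduce from monotone not-all-equal 3-SAT. An instance consists of $M$ triples of Boolean variables, with repetitions allowed, and each triple must receive both values.

Under ETH this problem has no $2^{o(M)}$ algorithm. Indeed, a 3-SAT clause $a\vee b\vee c$ can be replaced by the triples $(a,b,z)$ and $(\bar z,c,F)$, where $z$ is new and $F$ is one global variable. Negations are enforced by triples $(z,z,\bar z)$, and by symmetry we may assume that $F$ is false.

We embed the instance in a fixed hypergraph by routing, as is done in constructions of probabilistically checkable proofs [16]. Let $m$ be the least even integer with $2^m\ge4M$. Let $e_1,\dots,e_m$ be the unit vectors of $\{0,1\}^m$, and let $e_0=0$.

A *point* is a pair $(x,j)\in\{0,1\}^m\times\mathbb Z_{2m}$. The *shapes* are the sets
$$\theta_*=\{(0,0),(1,0),(2,0)\},\qquad \theta_{i,j}=\{(0,j),(i,j+1)\}\quad(0\le i\le m,\ j\in\mathbb Z_{2m}).$$
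An *edge* is a pair $(x,\theta)$, where $x\in\{0,1\}^m$ and $\theta$ is a shape. Its points are $(x\oplus e_i,j)$ for $(i,j)\in\theta$.

**Lemma 3.** *In polynomial time we can compute a set $\mathcal F$ of edges such that the instance is satisfiable if and only if some mapping $\chi$ from points to $\{0,1\}$ makes no edge of $\mathcal F$ monochromatic.*

*Proof.* We use the routing theorem of Beneš [2] (see [15, Section 3.2]). For every permutation $\pi$ of $\{0,1\}^m$, one can compute in time $2^{O(m)}$ permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{2m}=\pi$ such that $\pi_j(x)$ and $\pi_{j+1}(x)$ always differ in at most one coordinate.

Give each triple its own word $x$ with $x_1=x_2=0$. Place its three occurrences at $x$, $x\oplus e_1$ and $x\oplus e_2$, and put $(x,\theta_*)$ into $\mathcal F$.

Let $\pi$ cyclically permute the places of the occurrences of each variable and fix all unused words. For every $x$ and every $0\le j<2m$, put $(\pi_j(x),\theta_{i,j})$ into $\mathcal F$, where $i$ is given by $\pi_{j+1}(x)=\pi_j(x)\oplus e_i$.

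These edges join $(x,0)$ to $(\pi(x),0)$ by a walk of even length $2m$. The interior points of all these walks are distinct and have nonzero second coordinate. Hence values on the points $(x,0)$ extend to a proper 2-coloring of the walks exactly when they are invariant under $\pi$. Invariance means that the occurrences of each variable agree. The edges of shape $\theta_*$ then express the triples. ∎

### 3.2 A program on the vertex cover

Most of the cover consists of vertices called *cells*. They are:

- the *hub* $u_0$;
- the *ports* $u_1,\dots,u_m$, together with $O(\log m)$ further ports grouped in pairs; and
- if $k=4$, another $m/2$ *storage cells*.

A word $x\in\{0,1\}^m$ is stored by the following *resting assignment* $y_x$. If $k\ge5$, then $u_i$ has color $4+x_i$ for $i\in[m]$, and all other cells have color 4. If $k=4$, then the hub and all ports have color 4, and each storage cell holds two bits of $x$. In both cases, changing one bit of $x$ recolors one cell. The number of cells is
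$$p=\begin{cases}m+O(\log m)&\text{if }k\ge5,\\ 3m/2+O(\log m)&\text{if }k=4.\end{cases}\tag{1}$$

An *address* is a triple $\alpha=(x,\theta,b)$, where $(x,\theta)$ is an edge and $b\in\{0,1\}$. Let $|x|$ be the number of ones in $x$. The set $S(\alpha)$ consists of the ports $u_i$ with $x_i=1$ and of one port from each pair, chosen to spell $(|x|,\theta,b)$ in binary. Recording $|x|$ in this way is Berger's coding idea [3].

These sets form an antichain. If $S(\alpha)\subseteq S(\alpha')$, then the pairs show that the weights, shapes and last entries agree. The inclusion then forces $x=x'$.

For $c\in\{1,2,3\}$, the *pulse* $(u,c)$ recolors $u$ from its resting color to $c$ and back. A *call* of $\alpha$ consists of the following pulses:

1. $(u_0,1)$ and $(u_0,2)$;
2. $(u,3)$ for each port $u\notin S(\alpha)$, in a fixed order;
3. $(u_0,1)$, $(u_0,2)$ and $(u_0,3)$.

The cells will run the following nondeterministic program, starting from $x=0^m$.

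> **Body.** For $j=0,\dots,2m-1$: choose $b\in\{0,1\}$, and then call $(x\oplus e_i,\theta,b)$ for each pair $(\theta,i)$ with $(i,j)\in\theta$, in a fixed order.
>
> **Increment.** If $x=1^m$, stop. Otherwise increase the stored word $x$ by one and repeat the body.

Executions correspond to mappings $\chi$ from points to $\{0,1\}$, where $\chi(x,j)$ is the bit chosen at $(x,j)$. Every execution makes the same number $N$ of calls. The number of calls of $(x,\theta,b)$ equals the number of points of the edge $(x,\theta)$ that have value $b$.

To enforce the program, we use an intermediate model. A *controller* has *nodes* $q\in\{0,1\}^s$ and *arcs* $(q,q',u,c,c')$, where $q\ne q'$, $u$ is a cell and $c,c'\in[k]$. A *configuration* $(q,y)$ consists of a node and an assignment $y$ of colors to the cells. The arc $(q,q',u,c,c')$ joins $(q,y)$ to $(q',y')$ if $y(u)=c$, $y'(u)=c'$, and $y$ and $y'$ agree elsewhere. An arc with $c=c'$ only tests the color of $u$.

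Since recoloring is reversible, we regard the resulting *configuration graph* as undirected.

**Lemma 4 (\*).** *There are a controller and configurations $z_s,z_t$ such that the simple paths from $z_s$ to $z_t$ correspond to the executions of the program. Along each such path, the cells change exactly as in its execution. These paths have length at most $2^m m^{O(1)}$. Moreover, $s=O(\log m)$, and the arcs are recognized by a circuit of size $(\log m)^{O(1)}$ that can be constructed in time $m^{O(1)}$.*

The next lemma simulates any controller with few additional cover vertices.

**Lemma 5 (\*).** *Fix $k\ge4$. Suppose that the arcs of a controller on $p$ cells are recognized by a given circuit of size at most $h$, where $h\ge s+\log p$. In time $(ph)^{O(1)}$ we can construct a graph $G_0$ with lists from $[k]$ that has a vertex cover of size $p+O(h\sqrt p)$ containing all cells. Each configuration $z=(q,y)$ has a list coloring $f_z$ of $G_0$, which extends $y$ and is computable within the same time bound, such that the following hold.*

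*(a) If an arc joins $z$ to $z'$, then $f_z$ can be reconfigured to $f_{z'}$ in $(ph)^{O(1)}$ steps. No cell is recolored except for the one change, if any, that the arc prescribes.*

*(b) For every reconfiguration sequence from $f_z$ to $f_{z'}$, there is a walk from $z$ to $z'$ in the configuration graph whose cell assignments occur, in order, in the sequence.*

### 3.3 Counting recolorings

A *receiver* with address $\alpha$ is a vertex with neighborhood $S(\alpha)\cup\{u_0\}$, list $\{1,2,3\}$, initial color 1 and target color 2.

Its neighbors rest at colors outside its list. It can therefore move freely between pulses, and it must avoid $c$ during each pulse $(u,c)$ of a neighbor $u$. Its *cost* in an execution is the least number of recolorings under these conditions.

**Lemma 6.** *If an execution calls $\alpha$ exactly $\nu$ times, then a receiver with address $\alpha$ has cost $3N-\nu$ if $\nu\ge1$, and cost $3N+1$ if $\nu=0$.*

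*Proof.* Apply Lemma 1, with the set $\{1,2,3\}\setminus\{c\}$ for each pulse $(u,c)$ of a neighbor.

In a call of $\alpha$, the receiver must avoid $1,2,1,2,3$ in this order. In any other call, the antichain property ensures that some neighboring port is pulsed. Repeating a set has no effect, so the sequence to avoid is then $1,2,3,1,2,3$.

The table gives the successive sets $P_i$, with faults in bold.

| Call | Set before the call | Successive sets | Faults |
|---|---|---|---|
| other | 1 | **23**, 3, **12**, 2, **13**, 1 | 3 |
| other | 12 | 2, **13**, 1, **23**, 3, **12** | 3 |
| $\alpha$ | 1 | **23**, 3, 3, 3, **12** | 2 |
| $\alpha$ | 12 | 2, **13**, 3, 3, **12** | 2 |

There are $3N-\nu$ faults in total. The last set contains the target color 2 exactly when $\nu\ge1$. ∎

*Proof of Theorem 1.* Apply Lemma 5 to the controller of Lemma 4. Let $K=M^{O(1)}$ bound the number of steps that Lemma 5(a) uses to simulate a whole execution, and put $W=K+1$.

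Give $G_0$ the initial coloring $f_{z_s}$ and the target coloring $f_{z_t}$. For each $(x,\theta)\in\mathcal F$ and each $b\in\{0,1\}$, add $W$ receivers with address $(x,\theta,b)$. Define
$$L=\sum_{(x,\theta)\in\mathcal F}(6N-|\theta|),\qquad \ell=WL+K.$$
The construction takes time polynomial in $M$.

In the execution given by $\chi$, the two addresses of an edge $(x,\theta)$ are called $|\theta|$ times altogether. One of them is never called exactly when the edge is monochromatic. By Lemma 6, the total cost of the receivers is
$$W\bigl(L+\mu(\chi)\bigr),\tag{2}$$
where $\mu(\chi)$ is the number of monochromatic edges in $\mathcal F$.

Suppose that $\mu(\chi)=0$ for some $\chi$. Simulate its execution by Lemma 5(a), and recolor the receivers optimally between pulses. The total length is at most $\ell$.

Conversely, take a reconfiguration sequence of length at most $\ell$. Applying Lemma 5(b) to its restriction to $G_0$ gives a walk from $z_s$ to $z_t$. Deleting closed subwalks leaves a simple path, which by Lemma 4 is the execution of some $\chi$. The cell assignments of this execution occur in order in the sequence. Each receiver is therefore recolored at least as often as its cost in this execution. Since $W>K$, equation (2) gives $\mu(\chi)=0$. By Lemma 3, the reduction is correct.

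Receivers are adjacent only to cells, so
$$\mathsf{vc}\le p+\sqrt m\,(\log m)^{O(1)}.$$
By (1), we have $\beta_k^{\mathsf{vc}}\le2^{m+o(m)}=M^{1+o(1)}$. For $\beta<\beta_k$ it follows that $\beta^{\mathsf{vc}}=o(M)$. An algorithm as in the theorem would thus solve the source problem in time $2^{o(M)}$. ∎

**Corollary 1.** *Fix $k\ge4$ and $1<\beta<\beta_k$. Under ETH, no polynomial-time algorithm reduces Shortest CR with $k$ colors to an equivalent instance with $k$ colors and $O(\beta^{\mathsf{vc}})$ vertices, even if the output may assign a recoloring cost to each vertex.*

*Proof.* A shortest-path computation on all colorings of the output would take time $O^*(2^{O(\beta^{\mathsf{vc}})})$. This contradicts Theorem 1 for any base strictly between $\beta$ and $\beta_k$. ∎

## 4 Algorithm for four colors

**Theorem 2.** *Shortest LCR with four colors can be solved in time $O^*(2^{B})$, where $B=2^{2\mathsf{vc}/3+O(\sqrt{\mathsf{vc}}\log\mathsf{vc})}$.*

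We remove the lists as in Section 3. Let $C$ be a minimum vertex cover, and in this section put $m=|C|$. We run the rule of Lemma 1 for all possible neighborhoods at once, and show that simple traces produce few joint outcomes.

### 4.1 Profiles

A *step* is a pair $(g,g')$ of mappings $C\to[4]$ that differ on exactly one vertex. For $S\subseteq C$, it defines
$$\rho(S)=g(S)\cup g'(S),\qquad A(S)=[4]\setminus\rho(S).$$
Thus $A(N(v))$ is the set of colors that a vertex $v\notin C$ may hold during the step.

Consider any sequence of $T$ steps, which need not fit together. Write $\rho_i$ and $A_i$ for the functions of its $i$-th step. For $S\subseteq C$ and $a\in[4]$, put
$$P_0(S,a)=\{a\},\qquad P_i(S,a)=P_{i-1}(S,a)*A_i(S).$$
Empty sets are allowed here. The table $P_T$ is the *profile* of the sequence.

**Lemma 7.** *There is a bound $B_0=2^{2m/3+O(\sqrt m\log m)}$ with the following property. Let $g_0,\dots,g_T$ be distinct mappings such that each $(g_{i-1},g_i)$ is a step. Then there are a set $X$ of at most $B_0$ of these steps and a family $\mathcal E$ of at most $B_0$ subsets of $C$ such that omitting all steps outside $X$ changes no entry $P_T(S,a)$ with $S\notin\mathcal E$.*

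*Proof.* Let $\tau(S)$ be the last index $i$ with $|\rho_i(S)|\ge3$, or 0 if there is none. Three vertices suffice to witness three colors, so $\tau(S)=\tau(S')$ for some $S'\subseteq S$ with $|S'|\le3$. Hence $\tau$ takes at most $(m+1)^3$ values.

Call step $i$ *idle* for $S$ if $P_i(S,a)=P_{i-1}(S,a)$ for all $a$. If $\tau(S)>0$, then $|A_{\tau(S)}(S)|\le1$, because there are only four colors. For $|A|\le1$ we have $P*A=A$ regardless of $P$. The entries for $S$ are therefore preserved as soon as $X$ contains step $\tau(S)$, if it exists, and every later step that is not idle for $S$.

We treat each value $\tau$ separately and take the union of the resulting sets and families. Put step $\tau$ into $X$ if $\tau>0$, and let $r=\lceil\sqrt m\rceil$.

*Covering the sets $S$ with $\tau(S)=\tau$.* We use a branching argument in the spirit of the container method [13]. For $J\subseteq C$, a color is *frequent* in $J$ at step $i$ if $g_{i-1}$ gives it to at least $r$ vertices of $J$.

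Start with $J=C$. Suppose that some step $i>\tau$ has two frequent colors $c,c'$ and a vertex $u\in J$ with $\rho_i(\{u\})\not\subseteq\{c,c'\}$. Fix one such choice and branch into the three sets
$$J\setminus\{u\},\qquad J\setminus g_{i-1}^{-1}(c),\qquad J\setminus g_{i-1}^{-1}(c').$$
Every $S\subseteq J$ with $\tau(S)=\tau$ lies in one of them, since otherwise $|\rho_i(S)|\ge3$. Continue until no branching is possible.

Each root-to-leaf path has length at most $m$. It takes the second or third option at most $r$ times, because these options remove at least $r$ vertices. A leaf is determined by the positions and kinds of these choices, so there are at most $(2m+1)^r$ leaves.

*Small leaves.* If a leaf $J$ has $|J|\le2m/3$, put all its subsets into $\mathcal E$.

*Large leaves.* Let $|J|>2m/3$. Call a step $i>\tau$ *poor* if at most one color is frequent in $J$. At a poor step, three of the colors each occur fewer than $r$ times in $J$. Since the mappings $g_i$ are distinct, the number of poor steps is at most
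$$4(m+1)^{3r}\,4^{m-|J|}\le Z:=4(m+1)^{3r}\,2^{2m/3}.$$
Put all poor steps into $X$.

The other steps after $\tau$ form at most $Z+1$ intervals. Since $J$ is a leaf, at each such step $\rho_i(J)$ consists of exactly two colors, both frequent. This pair $\{c,c'\}$ is constant within an interval, because $g_i(J)\subseteq\rho_i(J)$. From each interval, put into $X$ its first step and, for each vertex of $J$, the first step of the interval that recolors it. This adds at most $m+1$ steps per interval.

Every remaining step $i$ of the interval is idle for every $S\subseteq J$. There are two cases.

- No vertex of $S$ is recolored in the interval up to and including step $i$. Then $A_i(S)=A_{i-1}(S)$, and $(P*A)*A=P*A$.
- Some vertex of $S$ is recolored by then. Its first recoloring in the interval is a step $i'<i$, and $\rho_{i'}(S)=\{c,c'\}$. Hence $P_{i'}(S,a)$ is a nonempty subset of $[4]\setminus\{c,c'\}$. All later sets $A(S)$ in the interval contain $[4]\setminus\{c,c'\}$, so the entry no longer changes.

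In total, $|X|$ and $|\mathcal E|$ are both $O\bigl((m+1)^4(2m+1)^rZ\bigr)$, which gives the stated bound. ∎

### 4.2 Computing the distance

*Proof of Theorem 2.* Enumerate all sequences of at most $B_0$ steps and compute their profiles. In each profile, overwrite the entries of at most $B_0$ sets $S$ in every possible way. A step, or a set together with its four entries, is described by $O(m)$ bits. We therefore obtain a set $\Pi$ of $2^{O(mB_0)}$ tables in time $2^{O(mB_0)}$. By Lemma 7, $\Pi$ contains the profile of every prefix of every simple trace.

Build a weighted digraph on the pairs $(g,P)$, where $g$ is a proper coloring of $G[C]$ and $P\in\Pi$. There is an arc from $(g,P)$ to $(g',P')$ if $(g,g')$ is a step whose function $A$ satisfies

- $A(N(v))\neq\emptyset$ for all $v\notin C$, and
- $P'(S,a)=P(S,a)*A(S)$ for all $S$ and $a$.

The weight of this arc is
$$1+\bigl|\{v\notin C: P(N(v),f_s(v))\cap A(N(v))=\emptyset\}\bigr|.$$
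The source is $(f_s|_C,P_0)$. Join each pair $(f_t|_C,P)$ to a new sink by an arc of weight
$$\bigl|\{v\notin C: f_t(v)\notin P(N(v),f_s(v))\}\bigr|.$$

Every path from the source to the sink describes a trace. By Lemmas 1 and 2(a), its weight is the least length of a reconfiguration sequence with that trace. Every simple trace appears as such a path. By Lemma 2(b), the distance from the source to the sink is therefore the distance from $f_s$ to $f_t$. It can be computed in time $O^*(2^{O(mB_0)})$. ∎

## 5 General constraints

**Theorem 3.** *For $k\ge2$ and $\mathsf{vc}\ge1$, Shortest CSR can be solved in time $O^*\bigl(2^{O(k^{\mathsf{vc}}\log(k\cdot\mathsf{vc}))}\bigr)$.*

*Proof.* A simple trace has fewer than $k^{\mathsf{vc}}$ steps, and there are at most $(k-1)\mathsf{vc}$ choices for each step. Enumerate the at most $(k\cdot\mathsf{vc})^{k^{\mathsf{vc}}}$ candidates, and evaluate each by Lemmas 1 and 2(a). By Lemma 2(b), the least value is the distance. ∎

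**Theorem 4.** *Fix $k\ge2$. Under ETH, Shortest CSR with domain size $k$ and unbounded arity cannot be solved in time $O^*(2^{o(k^{\mathsf{vc}})})$.*

*Proof.* Take a 3-CNF formula with $M$ clauses and $n\le3M$ variables, and assume $\{0,1\}\subseteq D$. Let $m$ be least with $k^m\ge2M+1$. A Gray code gives distinct words $z_0,\dots,z_{2M}\in D^m$ in which consecutive words differ in one coordinate.

The cover $C$ consists of $m$ *counter* vertices and two *selector* vertices. A constraint on $C$ requires the counter to spell some $z_i$ and the selectors to take values in $\{0,1\}$. The counter starts at $z_0$ and ends at $z_{2M}$. The selectors start and end at $00$. For each clause, fix a surjection from $\{0,1\}^2$ onto its literals.

Every other vertex $v$ takes values in $\{0,1\}$ and lies in the single hyperedge $C\cup\{v\}$. There are two kinds.

- For all $i,j$ with $i+2\le j$, a *barrier* must be 0 when the counter is $z_i$, and 1 when it is $z_j$. It starts at 0 and ends at 1. It prevents a direct move between $z_i$ and $z_j$.
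- Each variable has $2W$ *copies*. Half of them start at 0 and end at 1, and the others do the reverse. When the counter is $z_{2i-1}$, the selectors choose a literal of the $i$-th clause, and all copies of its variable must make that literal true.

Put $K=4M+2+(2M+1)^2$, $W=K+1$ and $\ell=2nW+K$. Each table has $O(M)$ entries, so the construction takes polynomial time.

Suppose the formula is satisfiable. At $z_0$, set all copies according to a satisfying assignment. Then advance the counter, selecting a true literal before entering each $z_{2i-1}$. Change barrier $(i,j)$ while the counter is $z_{i+1}$. At $z_{2M}$, move the selectors and copies to their targets. Each copy moves once, and all other vertices move at most $K$ times in total.

Conversely, in any reconfiguration sequence the counter visits every $z_i$. For each clause, pick a literal selected during a visit to its word. If two picked literals are complementary, then all copies of their variable take the two values in the same order. Hence $W$ of these copies move at least three times, and the length is at least $2nW+2W>\ell$. So a sequence of length at most $\ell$ yields a satisfying assignment.

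Finally, $k^{\mathsf{vc}}\le k^{m+2}=O(M)$, which proves the theorem. ∎

## 6 Conclusion

Under ETH, we have determined the optimal base of shortest recoloring for every fixed $k\ge4$, and that of Shortest CSR with unbounded arity for every fixed $k\ge2$. In particular, finding a shortest sequence needs one more exponential in $\mathsf{vc}$ than deciding whether a sequence exists.

The optimal base for general binary constraints remains open. For fixed $k\ge4$, our results place it between $\beta_k$ and $k$ under ETH. We also do not know whether time $O^*(2^{o(2^{\mathsf{vc}})})$ is possible for five colors.

## Appendix A. Proof of Lemma 4

Every node records a number $w\in\{0,\dots,m\}$, which will equal $|x|$. The word $x$ itself is kept only in the cells.

**The body.** For each $w$ we build a copy of the body, running from a node $\mathrm{head}(w)$ to a node $\mathrm{tail}(w)$. Its nodes also record $j$, $b$, $(\theta,i)$ and the position within the call. A call has one position for each hub pulse and one for each port.

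Whether a pulse is due at a position depends only on the recorded data and at most one bit of $x$. For the port $u_{i'}$ with $i'\in[m]$, this bit is $x_{i'}$. For a paired port it is $x_i$, because $w$ and $x_i$ determine $|x\oplus e_i|$. When no bit is needed, we use $x_1$.

We implement a position by internally disjoint paths between two consecutive nodes. There is one path for each possible resting color $c$ of the cell that holds the relevant bit. The path tests that this cell has color $c$, performs the pulse by two arcs if it is due, and repeats the test. The resting color of the pulsed cell is known on this path: it is $c$ if the pulsed cell is the tested one, and 4 otherwise. When the cells are assigned $y_x$, exactly one of these paths can be entered, from either end, and traversing it restores $y_x$.

To implement a choice of $b$, we split into two branches and merge them after the calls for that $j$. The splitting and merging arcs test that the hub has color 4.

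Thus the configurations that can be reached within the body from $(\mathrm{head}(w),y_x)$ or from $(\mathrm{tail}(w),y_x)$ form a chain of $2m$ cycles. The two sides of each cycle are the two choices of $b$.

**The increment.** We regard $x_1$ as the least significant bit. For $i\in[m]$ we use nodes $\mathrm{up}(w,i)$ and $\mathrm{down}(w,i)$, where $\mathrm{up}(w,1)=\mathrm{tail}(w)$ and $\mathrm{down}(w,1)=\mathrm{head}(w)$. Whenever the indices are in range, we add the following transitions:

- $\mathrm{up}(w,i)\to\mathrm{up}(w-1,i+1)$, changing $x_i$ from 1 to 0;
- $\mathrm{up}(w,i)\to\mathrm{down}(w+1,i)$, changing $x_i$ from 0 to 1;
- $\mathrm{down}(w,i+1)\to\mathrm{down}(w,i)$, testing that $x_i=0$.

Each transition has one arc for each suitable resting color of the cell holding $x_i$. These arcs preserve $w=|x|$ in both directions.

Each configuration has at most one entering and one leaving increment arc. Indeed, $x_i$ decides between the two transitions leaving $\mathrm{up}(w,i)$, and between the two entering $\mathrm{down}(w,i)$. For $x\neq1^m$, these arcs therefore form an unbranched path from $(\mathrm{tail}(|x|),y_x)$ to $(\mathrm{head}(|x+1|),y_{x+1})$.

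Put $z_s=(\mathrm{head}(0),y_{0^m})$ and $z_t=(\mathrm{tail}(m),y_{1^m})$. Following increment arcs backward from $z_s$ reaches a dead end at $\mathrm{down}(0,m)$. Following them forward from $z_t$ reaches a dead end at $\mathrm{up}(1,m)$. The component of $z_s$ thus consists of the $2^m$ chains of cycles, joined in order, and two pendant paths. Its simple paths from $z_s$ to $z_t$ are exactly the executions, and they have length at most $2^m m^{O(1)}$.

A node is a tuple of constantly many integers bounded by a polynomial in $m$. Order the pairs $(\theta,i)$ for a given $j$ by the form of the shape and then by its indices. The rules above then decide whether a tuple is an arc by arithmetic on $O(\log m)$ bits, in time $(\log m)^{O(1)}$. The standard translation of algorithms into circuits completes the proof. ∎

## Appendix B. Proof of Lemma 5

We first encode the controller by a formula with few variables, and then encode the formula by a graph.

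### B.1 The formula

Let $Q$ be the graph obtained by replacing each arc $\eta=(q,q',u,c,c')$ with a path $q,\eta_1,\eta_2,\eta_3,q'$. We say that $\eta_1$ *checks* $(u,c)$, that $\eta_2$ *opens* $u$, and that $\eta_3$ *checks* $(u,c')$. Encode the vertices of $Q$ by binary words of a common length $O(h)$, using a parity bit so that all codes have even weight.

Split the binary name of each cell into two halves, its *row* and its *column*. Rows and columns are called *lines*. There are $O(\sqrt p)$ lines, and a cell is determined by its two lines.

For each line $\lambda$ and color $c$, introduce Boolean variables $o_\lambda$ and $n_{\lambda,c}$, called *permissions*. A vertex of $Q$ *grants* $o_\lambda$ if it opens a cell on $\lambda$. It grants $n_{\lambda,c}$ unless it checks $(u,c)$ for a cell $u$ on $\lambda$.

Introduce also two flags $\xi_1,\xi_2$ and two registers $R_1,R_2$, each long enough to hold a code. We impose the following conditions, for $i=1,2$:

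1. $\xi_1\vee\xi_2$.
2. If $\xi_i$ is true, then $R_i$ encodes a vertex of $Q$.
3. If $\xi_1$ and $\xi_2$ are true, then $R_1$ and $R_2$ encode equal or adjacent vertices.
4. For each permission: if it and $\xi_i$ are true, then $R_i$ grants it.

There are $O(\sqrt p)$ implications, and each conclusion has a circuit of size $O(h)$ with fan-in two. Give each circuit private gate variables. Write the usual clauses stating that its gates are correct and its output is true, and append the negated premises to each of these clauses. We obtain a CNF formula with $O(h\sqrt p)$ variables and clauses, and with at most five literals per clause. We may assume that the variables within a clause are distinct.

The *standard assignment* $\sigma_a$ of a vertex $a\in V(Q)$ has $a$ in both registers, both flags true, all gates correct, and exactly the permissions granted by $a$ true. If $a$ and $a'$ are adjacent, we can move from $\sigma_a$ to $\sigma_{a'}$ through satisfying assignments, flipping one variable at a time:

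- Turn off the permissions that $a'$ does not grant.
- For $i=1$ and then for $i=2$: turn off $\xi_i$, rewrite $R_i$ and the gates depending on it, and turn on $\xi_i$.
- Turn on the permissions that $a'$ grants.

The rewriting is allowed because every affected clause contains $\neg\xi_i$.

Finally, we shorten the clauses as in [7]. Repeatedly replace a clause $l_1\vee l_2\vee Y$ that has more than three literals by $(l_1\vee l_2\vee\neg z)\wedge(z\vee Y)$, where $z$ is new. The new formula implies the old one. Extend assignments by $z=l_1\vee l_2$. A flip between satisfying assignments can then be imitated: flip $z$ first if it becomes false, and last if it becomes true. Each new variable is flipped at most once per original flip. Let $\varphi$ be the resulting 3-CNF formula. It has $O(h\sqrt p)$ variables.

### B.2 The graph

Each cell has list $[k]$. Each variable of $\varphi$ becomes a vertex with list $\{1,2\}$, whose color gives its truth value.

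**Signal paths.** These are versions of the forbidding paths of [4]. For each literal $l$ and each ordered pair $(d',d)$ of distinct colors, choose a sequence $c_0,\dots,c_r$ with $2\le r=O(1)$ such that:

- $\{c_0,c_1\}=\{1,2\}$, and $c_0$ is the color that makes $l$ true;
- any three consecutive colors are distinct; and
- $(c_{r-1},c_r)=(d',d)$.

Such a sequence exists. Consider the digraph on ordered pairs of distinct colors with arcs $(a,b)\to(b,c)$ for $c\notin\{a,b\}$. Since $k\ge4$, two pairs that differ in one entry have a common successor or a common predecessor, so the digraph is weakly connected. Every arc lies on a directed triangle, so it is strongly connected.

Attach a path $w_1,\dots,w_r$, where $w_1$ is the variable vertex of $l$ and $w_i$ has list $\{c_{i-1},c_i\}$. Call $w_i$ *raised* if it has color $c_i$, and *lowered* otherwise. If $l$ is false, the whole path must be raised, so its end has color $d$. If $l$ is true, the edges of the path allow us to raise $w_r,\dots,w_2$ in this order and to lower them in the reverse order.

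**Checkers.** A *checker* is a vertex with a list of three colors. To *guard* its color $d$ by a literal $l$, we join it to the end of the signal path for $l$ and $(d',d)$, where $d'$ is outside its list. The checker can then use $d$ only if $l$ is true, and this edge does not affect its other colors.

We add three kinds of checkers.

- For each clause, a checker has list $\{1,2,3\}$. Its colors are guarded by the literals of the clause, with repetitions if the clause is short.
- For each cell $u$, each line $\lambda$ through $u$ and each pair $c\ne c'$, a *lock* is adjacent to $u$ and has a list $\{c,c',d\}$. The color $d$ is guarded by $o_\lambda$.
- For each cell $u$ with lines $\lambda,\lambda'$ and each ordered pair $c\ne c'$, a *tester* is adjacent to $u$ and has a list $\{c',d_1,d_2\}$. The colors $d_1$ and $d_2$ are guarded by $n_{\lambda,c}$ and $n_{\lambda',c}$, respectively.

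This defines $G_0$. The checkers form an independent set, so the other $p+O(h\sqrt p)$ vertices form a vertex cover.

In every list coloring the variables satisfy $\varphi$. For a cell $u$ with lines $\lambda,\lambda'$, the testers and locks also enforce the following.

- **(T)** If $n_{\lambda,c}$ and $n_{\lambda',c}$ are both false, then $u$ has color $c$.
- **(L)** The cell $u$ can be recolored only while $o_\lambda$ and $o_{\lambda'}$ are both true.

For (L), note that while $u$ moves from $c$ to $c'$, the corresponding locks must hold their guarded colors.

### B.3 Proof of (a)

Call $(\sigma,y)$ *consistent* if $\sigma$ satisfies $\varphi$ and the cell assignment $y$ obeys (T). Define a coloring $f(\sigma,y)$ as follows. Color the cells by $y$. Lower the paths of all true literals and raise those of all false literals. Give each checker its least available color; consistency ensures that one exists. For $z=(q,y)$, put $f_z=f(\sigma_q,y)$.

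*Flipping a variable.* Let $(\sigma,y)$ and $(\sigma',y)$ be consistent, where $\sigma$ and $\sigma'$ differ in one variable. Each checker has an available color that is either unguarded or guarded by a literal true in both assignments:

- A clause satisfied by both assignments has a literal true in both.
- A lock can use one of its two unguarded colors.
- A tester can use $c'$ unless $y(u)=c'$. In that case (T) gives $n_{\lambda,c}\vee n_{\lambda',c}$ in both assignments, so one of these variables is true in both.

Move every checker to such a color. Raise the paths of the literal that is about to become false, except for the variable vertex. Recolor the variable vertex, and lower the paths of the opposite literal. Then move each checker to its least available color. This transforms $f(\sigma,y)$ into $f(\sigma',y)$ without recoloring a cell.

*Recoloring a cell.* Suppose that $a$ opens $u$. Under $\sigma_a$, all guards of all checkers adjacent to $u$ are true. Each of these checkers can therefore move to a color different from both the old and the new color of $u$. We then recolor $u$ and move each checker to its least available color.

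*Crossing an arc.* Follow $q,\eta_1,\eta_2,\eta_3,q'$ using the flips of Section B.1, and recolor $u$ at $\eta_2$ if the arc requires it. Of two adjacent vertices of $Q$, at most one checks anything. During the move between them, only the variables $n_{\lambda,c}$ denied by that check can be false, and the current cell assignment passes the check. All intermediate pairs are therefore consistent. The number of steps is polynomial in $p$ and $h$.

### B.4 Proof of (b)

In any list coloring, let the *current vertex* of $Q$ be the one encoded by $R_1$ if $\xi_1$ is true, and the one encoded by $R_2$ otherwise.

Codes have even weight, so a register cannot change while its flag is true. The current vertex can thus change only when $\xi_1$ flips. At such a flip $\xi_2$ is true by condition 1, so by condition 3 the current vertex stays fixed or moves along an edge of $Q$.

By condition 4, every true permission is granted by the current vertex. By (L), a cell changes only while the current vertex opens it. By (T), the cell $u$ has color $c$ whenever the current vertex checks $(u,c)$.

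Now consider two successive moments at which the current vertex is a node of the controller. Between them, it stays inside at most one subdivided arc $(q,q',u,c,c')$, so only $u$ can change. This cell has color $c$ whenever the arc is entered or left at $q$, and color $c'$ whenever it is entered or left at $q'$. The configurations at the two moments are therefore equal or joined by this arc. Listing these configurations and deleting consecutive repetitions gives the required walk. ∎
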